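# Constantly Many Codeword Lines: Reed–Solomon Proximity Gaps up to and Just Beyond the Johnson Bound in Large Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Take a Reed–Solomon (RS) code of length $n$ and rate $\rho$ on any evaluation set, over a field $\mathbb F_q$ whose characteristic exceeds a sufficiently large constant times $n$. We show that the codewords close to a line of received words lie on a constant number of lines of codewords, apart from those close to a constant number of exceptional points. At radius $1-\sqrt\rho-\eta$ there are $O_\rho(\eta^{-1})$ lines and $O_\rho(\eta^{-5})$ exceptions, with explicit constants. The statement also holds at a radius strictly beyond the Johnson bound $1-\sqrt\rho$. There the margin and the constants depend only on the rate, but are not explicit.

In this range, the proximity gap therefore has error $O(1/q)$, independent of $n$, if an arbitrarily small fixed loss in proximity is allowed. Without loss the error is $O(n/q)$, which is the optimal order for mutual correlated agreement. The best bounds known to us for arbitrary evaluation sets, with or without loss, were $O(n/q)$ just below the Johnson bound and $O(n^2/q)$ beyond it.

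The proof differentiates a nearby codeword with respect to the parameter of the line, and shows that the second derivative usually has too many zeros to be nonzero.

## 1 Introduction

Many proof systems test whether two words $u_0,u_1$ are close to a code by testing a single random combination $u_0+zu_1$. The test is misled when the combination is close to the code although the pair is not. The number of misleading values of $z$, divided by the field size, enters the soundness error.

For RS codes, Ben-Sasson, Carmon, Ishai, Kopparty and Saraf [BCIKS20] bounded this number by $O_\rho(n^2/\eta^7)$ at radius $1-\sqrt\rho-\eta$. Ben-Sasson, Carmon, Haböck, Kopparty and Saraf [BCHKS25] reduced it to $O_\rho(n/\eta^5)$. Haböck [Hab25] extended the analysis to the *mutual* correlated agreement of [ACFY24].

In characteristic larger than the degree, the hidden-derivative method of Brakensiek, Chen, Putterman, Zhang and Zheng [BCPZZ26] passes the Johnson bound. Jeronimo [Jer26] used it to obtain $n^{O(1)}$ misleading values at any fixed distance from capacity; see also [HKS26]. Dao, Kominers and Thaler [DKT26] sharpened the quantitative bounds. To our knowledge, the best counts remain linear in $n$ just below the Johnson bound and quadratic just above it. In fixed characteristic, even list sizes can be superpolynomial just above it [AGG26]. Other recent work changes the code [GG25] or the way the words are combined [CWYZ26].

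Bounds independent of $n$ are known if one allows a small *loss*, meaning that the conclusion has a slightly larger radius than the hypothesis. They hold below $1-\rho^{1/3}$ [BGKS20] and in the unique decoding regime [BCHKS25]. This leads to the following question.

> Up to the Johnson bound and beyond it, must the number of misleading values grow with the length of the code?

In large characteristic, and with an arbitrarily small loss, the answer is no, up to and slightly past the Johnson bound.

### 1.1 Proximity gaps with and without loss

Throughout, $\mathbb F_q$ has characteristic $p$. The code $V=\mathrm{RS}[\mathbb F_q,\mathcal D,k]$ consists of the polynomials of degree at most $k$, evaluated on a set $\mathcal D$ of size $n$. Its rate is $\rho=(k+1)/n<1$. Distances are relative Hamming distances.

**Theorem 1.1 (Proximity gap).** *Let $(\delta,M,L)$ be given by either of the following cases.*

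- ***Below the Johnson bound.** Let $0<\eta<1-\sqrt\rho$, set*
$$\delta=1-\sqrt\rho-\eta,\qquad L=\frac1\eta+\frac2{\sqrt\rho},\qquad M=\frac{35\rho L^5}{1-\sqrt\rho},$$
*and assume $p>2L^2(k+1)$.*

- ***Beyond the Johnson bound.** Let $\rho\le\rho_0<1$. For suitable constants $\eta_0,C_0>0$ depending only on $\rho_0$, set*
$$\delta=1-\sqrt{\rho_0}+\eta_0,\qquad L=M=C_0,$$
*and assume $p>C_0n$.*

*Let $\varepsilon\ge0$ and $N_\varepsilon=M+L\min(n,1/\varepsilon)$, so that $N_0=M+Ln$. Then for every affine space $U\subseteq\mathbb F_q^{\mathcal D}$, either every element of $U$ is $(\delta+\varepsilon)$-close to $V$, or at most a fraction $N_\varepsilon/(q-1)$ of $U$ is $\delta$-close to $V$.*

The second case is proved by compactness, and we give no values for $\eta_0$ and $C_0$. It improves the error of [Jer26, DKT26] only in this narrow range, and under a stronger assumption on $p$. It says nothing near capacity.

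**Remark 1.1 (Characteristic).** Some assumption on $p$ is needed even in the first case, as a subspace example in the style of [BGKS20] shows. Fix $p$, and let $\mathcal D=\mathbb F_q$, $k=n/p^3$, $u_0=X^{n/p}$ and $u_1=X^{n/p^2}$. The polynomials $\mathrm{Tr}(cX)/c^{n/p}$ give $(n-1)/(p-1)$ values of $z$ with agreement $1/p$, which exceeds $\sqrt\rho$ for large $n$. Yet $u_1$ has agreement at most $1/p^2$ with every codeword. We do not know the weakest sufficient assumption.

### 1.2 Correlated agreement

Theorem 1.1 follows from a description of the nearby codewords.

**Theorem 1.2 (Main Theorem: constantly many lines).** *Let $V,\delta,M,L$ satisfy the assumptions of either case of Theorem 1.1, and let $u_0,u_1:\mathcal D\to\mathbb F_q$. There are a set $\mathcal E\subseteq\mathbb F_q$ with $|\mathcal E|\le M$ and at most $L$ pairs $(v_0,v_1)\in V^2$ with the following property. For $z\notin\mathcal E$, every codeword that is $\delta$-close to $u_0+zu_1$ equals $v_0+zv_1$ for one of these pairs.*

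Words have *correlated agreement* $\beta$ if there is one set of at least $\beta n$ points on which each of them agrees with a codeword.

**Corollary 1.3 (Correlated agreement over lines).** *In the setting of Theorem 1.2:*

1. *For all but $M+Ln$ values of $z$ the following holds. If a codeword is $\delta$-close to $u_0+zu_1$, then both $u_0$ and $u_1$ agree with codewords on its entire agreement set.*
2. *If $u_0+zu_1$ is $\delta$-close to $V$ for more than $N_\varepsilon$ values of $z$, then $u_0,u_1$ have correlated agreement $1-\delta-\varepsilon$.*

**Remark 1.2 (Tightness).** Item 1 is mutual correlated agreement, and its linear dependence on $n$ is necessary. Following [BCIKS20], let $u_0(x)=-x$ and $u_1(x)=1$ on a set of $\lfloor\delta n\rfloor$ points, and let both vanish elsewhere. The zero codeword violates the conclusion for every $z$ in that set.

**Theorem 1.4 (Correlated agreement over affine spaces).** *In either case of Theorem 1.1, assume also that $q>M+Ln$ and $\varepsilon\le\delta$. If more than a fraction $N_\varepsilon/(q-1)$ of $U=u_0+\mathrm{span}(u_1,\dots,u_l)$ is $(\delta-\varepsilon)$-close to $V$, then $u_0,\dots,u_l$ have correlated agreement $1-\delta$.*

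**Organization.** Section 2 outlines the proof and Section 3 gives a numerical application. Sections 4 and 5 prove the two cases of Theorem 1.2. Section 6 deduces the other statements. Appendix A contains two algebraic lemmas.

## 2 Proof overview

Call $(z,f)$ a *close pair* if $f\in V$ is $\delta$-close to $u_0+zu_1$.

**Below the Johnson bound.** Guruswami–Sudan interpolation [GS99], with the constant $Z$-degree of [BCHKS25], puts all close pairs on a surface $Q(X,Z,Y)=0$. A component of this surface defines $Y$ as an algebraic function of $X$ and $Z$. At a close pair, $\partial^2Y/\partial Z^2$ is a rational function of $X$. It usually vanishes at the agreement points, because the received word is linear in $Z$.

Its poles occur only where two roots of a fixed polynomial $\Theta(X,z)$ collide. In large characteristic there are $O(n)$ collisions *in total over all $z$*. A nonzero second derivative needs $\Omega(n)$ poles to balance its zeros, so only constantly many $z$ can afford one. Counting special fibres by their singularities is familiar from work on reducible members of pencils [Ste89].

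**Beyond the Johnson bound.** It suffices to show that such a surface still exists. Suppose it does not, for radii tending to the Johnson bound. Hidden derivatives [BCPZZ26] and a discriminant argument of Demailly and El Goul [DEG00] then give an equation $f'=\phi(X,z,f)$. As in McQuillan's work [McQ98], general solutions rarely meet the poles of this equation.

From the position of its movable singularities we build a function $a(X,Z,Y)$ whose values at general close pairs have degree $o(n)$. The derivative of $f$ with respect to $a$ turns out to have poles of total order $\Omega(n)$ at only $o(n)$ points. Steinmetz's Wronskian argument [Ste86] rules this out.

## 3 Applications

Theorem 1.4 bounds the error of the standard batch test, in which a verifier replaces many words by one random combination.

**Numerical example.** Take $\rho=1/4$ and $\eta=1/20$, so that $\delta=0.45$, $L=24$ and $M<1.4\cdot10^8$. Assume $p>288n$ and $q>M+24n$. If a batch lacks correlated agreement $0.55$, then a random combination is $0.449$-close to $V$ with probability below $2^{28}/q$. This bound depends on neither $n$ nor the size of the batch. At this rate, the length-independent bounds of [BGKS20, BCHKS25] stop at radius $0.375$.

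## 4 Correlated Agreement over Lines: Below the Johnson Bound

Let $F=\overline{\mathbb F}_q$ and $w_x(Z)=u_0(x)+Zu_1(x)$. For $s=(z,f)\in\mathbb F_q\times V$, put
$$\mathcal A_s=\{x\in\mathcal D:f(x)=w_x(z)\}.$$
For a function $G(X,Z,Y)$ write $G(s)=G(X,z,f(X))$.

The following theorem holds at every radius below capacity, and we use it in both cases.

**Theorem 4.1.** *Let $Q\in F[X,Z,Y]$ be nonzero, with $X$-degree, $Y$-degree and total $(Y,Z)$-degree at most $D_X,D_Y,D_{YZ}$ respectively, each bound being at least $1$. Assume $p>\max(2D_XD_Y,D_{YZ})$ and $A>k$. After excluding at most*
$$8D_YD_{YZ}+\frac{(n+32D_Y^2D_X)D_{YZ}}{A-k}\tag{4.1}$$
*values of $z$, all pairs $s$ with $Q(s)=0$ and $|\mathcal A_s|\ge A$ lie on at most $D_Y$ lines $f=v_0+zv_1$ with $v_0,v_1\in V$.*

### 4.1 Interpolation

*Proof of the first case of Theorem 1.2 from Theorem 4.1.* Set
$$m=\lceil\sqrt\rho/\eta\rceil,\quad D_Y=\frac{m+1}{\sqrt\rho}\le L,\quad D_X=(k+1)D_Y,\quad B=\lceil(m+1)D_Y\rceil.$$
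We use the monomials $X^iY^jZ^l$ with $i+(k+1)j<D_X$ and $j+l<B$. There are at least $(m+1)^2n/2$ choices of $(i,j)$. Each admits more than $B-D_Y\ge Bm/(m+1)$ choices of $l$.

Vanishing with multiplicity $m$ at every $(x,w_x(Z))$, identically in $Z$, imposes at most $nBm(m+1)/2$ linear conditions. So a nonzero solution $Q$ exists. For a close pair $s$, the polynomial $Q(s)$ has degree below $D_X$ and has at least $m(\sqrt\rho+\eta)n\ge D_X$ zeros, counted with multiplicity. Hence $Q(s)=0$.

Apply Theorem 4.1 with $D_{YZ}=\sqrt\rho D_Y^2$ and $A=(\sqrt\rho+\eta)n$. Its assumption on $p$ follows from $p>2L^2(k+1)$. Since $A-k\ge\sqrt\rho(1-\sqrt\rho)n$ and $\sqrt\rho L\ge2$, the quantity (4.1) is at most
$$8\sqrt\rho L^3+\frac{(1+32\rho L^3)L^2}{1-\sqrt\rho}\le\frac{35\rho L^5}{1-\sqrt\rho}.\qquad\square$$

### 4.2 Proof of Theorem 4.1

#### Step 1: Passing to an irreducible factor

Let $G$ be an irreducible factor of $Q$. Denote its $X$-degree, $Y$-degree and total $(Y,Z)$-degree by $d_X,d,d_Z$.

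If $d=0$, then $G(X,z)=0$ for at most $d_Z$ values of $z$, which we exclude.

If $d=d_Z=1$, then $G$ defines a line $Y=v_0+Zv_1$ over $F(X)$. If it contains two pairs, then $v_0,v_1\in V$. If it contains only one pair $(z,f)$, we use the constant line $f$ instead. This gives at most $D_Y$ lines in all.

For any other $G$, we show that the pairs with $G(s)=0$ and $|\mathcal A_s|\ge A$ involve at most
$$8dd_Z+\frac{(n+32d^2d_X)d_Z}{A-k}\tag{4.2}$$
values of $z$. Summing over the factors then gives (4.1). Fix one such pair for each $z$ that occurs.

#### Step 2: Counting collisions

Let $\Theta(X,Z)$ be the squarefree part of the nonzero polynomial $G(X,Z,0)\,\mathrm{Res}_Y(G,G_Y)$. Then $\deg_X\Theta\le2dd_X<p$ and $\deg_Z\Theta\le2dd_Z$. Discard the at most $2dd_Z$ roots $z$ of the leading $X$-coefficient of $\Theta$. For the remaining $z$ and for $x\in F$, put
$$\mu_x(z)=\min\big(\mathrm{ord}_x\Theta(X,z),\ \mathrm{ord}_x\Theta_X(X,z)\big),\qquad\mu(z)=\sum_x\mu_x(z).$$

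**Claim 4.2.** $\sum_z\mu(z)\le8d^2d_Xd_Z$.

*Proof.* We may assume $\deg_X\Theta>0$. Since $\Theta$ is squarefree of $X$-degree below $p$, the resultant $\mathrm{Res}_X(\Theta,\Theta_X)\in F[Z]$ is nonzero. Its Sylvester matrix has corank at least $\mu(z)$ at $z$, so it vanishes there to at least that order. Its degree is at most $2\deg_X\Theta\cdot\deg_Z\Theta$. $\square$

#### Step 3: Differentiating in $Z$

Let $E$ be the function field of $G=0$, and extend $\partial_X,\partial_Z$ from $F(X,Z)$ to $E$. A remaining pair $s$ has $G_Y(s)\ne0$. It is therefore a smooth point of the curve $G=0$ over $F(X)$, with uniformizer $Z-z$.

The local ring at $s$ is stable under both derivations, and $(\partial_Xh)(s)=h(s)'$. This ring contains every element of $E$ that is integral over $F[X,Z]$, and the value of such an element at $s$ is a polynomial. Define
$$f_i=(\partial_Z^iY)(s)\in F(X),\qquad f_0=f.$$

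**Claim 4.3.** *If $\mu_x(z)=0$, then every $f_i$ is regular at $x$. In general $\mathrm{ord}_xf_2\ge-3\mu_x(z)$. At infinity, $f_2$ has a pole of order at most $k$.*

*Proof.* Write $\mu=\mu_x(z)$. Both $\Theta\partial_Z$ and $\Theta_X\partial_Z-\Theta_Z\partial_X$ satisfy the hypothesis of Lemma A.1. One of them has the form $\xi=g\partial_Z+h\partial_X$ with $\mathrm{ord}_xg(X,z)=\mu$. By that lemma, every $(\xi^iY)(s)$ is a polynomial.

Now $\xi^i$ equals $g^i\partial_Z^i$ plus terms of lower order in $\partial_Z$ with polynomial coefficients. If $\mu=0$, induction on $i$ shows that $f_i$ is regular at $x$.

Suppose $\mu\ge1$. Setting $Z=z$ in all coefficients, we have
$$(\xi Y)(s)=gf_1+hf',$$
$$(\xi^2Y)(s)=g^2f_2+2ghf_1'+h^2f''+(\xi g)f_1+(\xi h)f'.$$
The first identity gives $\mathrm{ord}_xf_1\ge-\mu$. The second then gives $\mathrm{ord}_x(g^2f_2)\ge-\mu$.

At infinity use the coordinates $\tilde X=1/X$ and $\tilde Y=Y/X^k$. Let $\tilde\Theta$ be the reversal of $\Theta$ in $X$. The bad primes of Lemma A.1 now divide $\tilde X\tilde\Theta$, so the lemma applies to $\tilde\Theta\partial_Z$. Since $\tilde\Theta(0,z)\neq0$, the argument for $\mu=0$ shows that $f_2/X^k$ is regular at infinity. $\square$

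#### Step 4: The second derivative vanishes at agreement points

For $x\in\mathcal D$, the polynomial $G(x,Z,Y)$ is nonzero. Write it as $(Y-w_x(Z))^jH_x(Z,Y)$ with $j\le d$ and $H_x(Z,w_x(Z))\ne0$. Call $z$ *special for $x$* if $H_x(z,w_x(z))=0$. Let $\sigma(z)$ count the $x$ for which $z$ is special. Then $\sum_z\sigma(z)\le nd_Z$.

**Claim 4.4.** *If $x\in\mathcal A_s$, $\mu_x(z)=0$, and $z$ is not special for $x$, then $f_2(x)=0$.*

*Proof.* Since $2d<p$, Taylor's formula shows that $\tilde f=\sum_{i\le2d}f_it^i/i!$ satisfies $G(X,z+t,\tilde f)\equiv0\pmod{t^{2d+1}}$. By Claim 4.3 we may substitute $X=x$. The factor $H_x$ becomes a unit of $F[[t]]$, so
$$\big(\tilde f(x)-w_x(z+t)\big)^j\equiv0\pmod{t^{2d+1}}.$$
Thus $\tilde f(x)\equiv w_x(z+t)\pmod{t^3}$, and the right side is linear in $t$. $\square$

#### Step 5: Counting the pairs

If $f_2\ne0$, comparing its zeros and poles gives
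$$A-k\le\sigma(z)+4\mu(z).$$
By Claim 4.2, this happens for at most $(nd_Z+32d^2d_Xd_Z)/(A-k)$ values of $z$.

It remains to count the pairs with $f_2=0$. In $E$ we have $\partial_Z^2Y=-H/G_Y^3$, where
$$H=G_{ZZ}G_Y^2-2G_{ZY}G_ZG_Y+G_{YY}G_Z^2.$$
If $G\nmid H$, the corresponding $z$ are roots of $\mathrm{Res}_Y(G,H)\neq0$, so there are at most $6dd_Z$ of them.

If $G\mid H$ and any pair remains, then $f_i=0$ for all $i\ge2$. Thus $G(X,z+t,f+f_1t)$ is divisible by $t^p$. Its $t$-degree is at most $d_Z<p$, so it is zero. This forces $d=d_Z=1$, a case already treated. We have proved (4.2). $\square$

## 5 Correlated Agreement over Lines: Beyond the Johnson Bound

**Theorem 5.1.** *For every $\alpha\in(0,1)$ there are $\eta_0,C_1>0$ with the following property. If $k\le\alpha^2n$ and $p>C_1n$, then some nonzero $Q\in F[X,Z,Y]$, of $X$-degree at most $C_1n$ and total $(Y,Z)$-degree at most $C_1$, vanishes at all pairs with $|\mathcal A_s|\ge(\alpha-\eta_0)n$.*

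The second case of Theorem 1.2 follows. Take $\alpha=\sqrt{\rho_0}$ and decrease $\eta_0$ so that $\eta_0\le(\alpha-\alpha^2)/2$. Then apply Theorem 4.1, in which $A-k=\Omega(n)$.

### 5.1 Passing to a limit

Suppose Theorem 5.1 fails. For every large integer $\nu$ take a counterexample with $\eta_0=1/\nu$ and $C_1=\nu$. We may assume $k=\lfloor\alpha^2n\rfloor$. Put $A=\lceil(\alpha-1/\nu)n\rceil$.

Necessarily $n\to\infty$, because every close pair lies on one of the $\binom n{k+1}$ lines obtained by interpolation. Also $p/n\to\infty$.

Fix a nonprincipal ultrafilter on the indices $\nu$. Objects below are sequences, one term for each instance. Statements, including those with $O(\cdot)$ and $o(\cdot)$, are understood along the ultrafilter. A *constant* is independent of $\nu$.

Let $\mathbb K$ be the field of sequences of rational functions in $F(X)$ whose numerator and denominator have degree $O(n)$. It has characteristic zero. Its subfield $\mathbb K_0$ of *small* elements is defined by degree $o(n)$. Both fields are closed under $d/dX$.

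A polynomial is *bounded* if its $X$-degree is $O(n)$ and its other degrees are $O(1)$. Up to clearing denominators, these are the polynomials over $\mathbb K$. Factors of bounded polynomials are bounded.

Let $S$ be the ultraproduct of the sets of close pairs. By assumption no nonzero bounded polynomial vanishes on $S$, so $S$ is Zariski dense in $\mathbb K^2$. The closure of $\{(z,f,f')\}$ in $\mathbb K^3$ thus has an irreducible component dominating the $(Z,Y)$-plane. Replace $S$ by the pairs on this component. The ideal of the component in $\mathbb K[Z,Y,Y_1]$ is either zero or generated by an irreducible bounded polynomial $Q$ involving $Y_1$.

A statement holds for *general* $s\in S$ if it holds outside the zero sets of countably many nonzero bounded polynomials in $X,Z,Y$. By countable saturation of ultraproducts, general pairs exist and are Zariski dense.

### 5.2 Proof of Theorem 5.1

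#### Step 1: A first-order equation

**Claim 5.2.** *The ideal is nonzero, and $\deg_{Y_1}Q=1$.*

*Proof.* Give $X,Z,Y,Y_1$ the weights $1,0,k,k$. For $x\in\mathcal D$ and a polynomial $P$, let $v_x(P)$ be the order in $u$ of
$$P(x+u,\ Z,\ w_x+ug,\ g+ug_1),$$
where $g,g_1$ are indeterminates. This is a valuation. If $x\in\mathcal A_s$, then $P(X,z,f,f')$ vanishes at $x$ to order at least $v_x(P)$.

Take constants $N\gg m\gg1$, and set $T=mA$ and $d=\lfloor T/k\rfloor$. Let $\mathcal P$ be the $F$-space of polynomials of weighted degree below $T$, with $\deg_{Y_1}\le2$, $\deg_Z<N$, and $v_x\ge m$ for all $x\in\mathcal D$. All its elements lie in the ideal.

For each power of $Z$, the number of available monomials is
$$3\sum_{l\ge0}(T-kl)_+-3T+k\ \ge\ \tfrac32(T^2/k-T)=\tfrac32(m^2-\alpha m)n+o(n).$$

To count the conditions at $x$, write $u=X-x$, $y=Y-w_x$ and $e=y-uY_1$. Then $v_x(y)=1$ and $v_x(e)=2$. The polynomials of $Y_1$-degree at most $2$ have the $F[u,Z]$-basis
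$$1,\quad Y_1,\quad e,\qquad y^iY_1^2,\quad y^iY_1e,\quad y^ie^2\quad(i\ge0).$$
The valuations of these elements are $0,0,2,i,i+2,i+4$. So it suffices to make
$$3m-2+\binom{m+1}2+\binom{m-1}2+\binom{m-3}2=\tfrac32(m^2-m)+5$$
coefficients vanish, each of $Z$-degree below $N+d$. For $N$ large in terms of $m$, this gives
$$\dim\mathcal P\ge N\big(\tfrac32m(1-\alpha)-6\big)n.\tag{5.1}$$
In particular the ideal is nonzero and $\deg_{Y_1}Q\le2$.

Suppose the degree is $2$, and let $T_Q$ be the weighted degree of $Q$. The discriminant of $Q$ in $Y_1$ is nonzero. It has weighted degree at most $2T_Q-2k$ and valuation at least $2v_x(Q)-2$ at $x$. At any $s$ where it does not vanish,
$$\sum_{x\in\mathcal A_s}v_x(Q)\le T_Q-k+|\mathcal A_s|.$$
Every nonzero element of $\mathcal P$ is $QG$ for a bounded $G(X,Z,Y)$ with $v_x(G)\ge m-v_x(Q)$. Evaluate at an $s$ where neither $G$ nor the discriminant vanishes. This shows that the weighted degree of $G$ is at least $(m-1)A+k-T_Q$. It is also below $mA-T_Q$.

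Only $A-k$ weighted degrees are therefore possible, and
$$\dim\mathcal P\le N(d+1)(A-k)\le N\big(m(1-\alpha)+1\big)n.$$
This contradicts (5.1) for large $m$. $\square$

Write $Q=Q_1Y_1-Q_0$ with $Q_0,Q_1$ coprime. Put $\phi=Q_0/Q_1$ and $\partial=\partial_X+\phi\,\partial_Y$. For $h\in\mathbb K(Z,Y)$ and general $s$, we have $(\partial h)(s)=h(s)'$.

#### Step 2: Intersection numbers of general pairs

Take the ruled surface with charts $(X,Y)$ and $(1/X,Y/X^k)$ in $\mathbb A^1\times\mathbb P^1$, and blow up the $n$ points $(x,w_x(Z))$. This gives a smooth family of surfaces over the $Z$-line. Let $\mathcal S$ be its generic member, a surface over $F(Z)$, and let $E_x$ be the exceptional curves. A curve on $\mathcal S$ is *vertical* if it lies in a fibre of $X$, and *horizontal* otherwise.

Write a divisor class as $\Gamma=(d,T,(m_x))$. Its sections are the polynomials of $Y$-degree at most $d$ and weighted degree at most $T$ with $v_x\ge m_x$ for all $x$. The class is *bounded* if $d$ and $\max|m_x|$ are $O(1)$ and $T=O(n)$. A fibre has class $\Phi=(0,1,0)$. The intersection form is
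$$\Gamma\cdot\Gamma'=dT'+d'T-kdd'-\sum_xm_xm'_x.$$
If $0\le m_x\le d$ for all $x$, the space of sections over $F(Z)$ has dimension at least
$$\chi(\Gamma)=(d+1)(T+1)-k\binom{d+1}2-\sum_x\binom{m_x+1}2.$$
Equality holds when $T\ge d(k+n)$, by the Chinese remainder theorem.

A pair $s=(z,f)$ defines a curve $C_s$ of class $(1,k,1_{\mathcal A_s})$ on the surface at $z$. A section $G\in F[X,Z,Y]$ of $\Gamma$ restricts to
$$G[s]=G(s)\Big/\prod_{x\in\mathcal A_s}(X-x)^{m_x},$$
which we view as a binary form of degree $\Gamma\cdot C_s$. Let $\bar C=(1,k,(\alpha))$, and note that $\bar C^2=O(1)$.

**Claim 5.3.** *For fixed bounded data and general $s$:*

1. *If $\Gamma$ is a bounded class, then $\Gamma\cdot C_s=\Gamma\cdot\bar C+o(n)$.*
2. *If $G_1,G_2$ are bounded sections of bounded classes $\Gamma_1,\Gamma_2$, and their divisors on $\mathcal S$ have no common component, then $\deg\gcd(G_1[s],G_2[s])=o(n)$.*

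*Proof.* The kernel of a matrix with $r$ rows and entries of $Z$-degree at most $c$ has a polynomial basis whose degrees sum to at most $rc$ [For75]. We use this as follows. Suppose a system of $O(n)$ homogeneous linear equations has coefficients of constant $Z$-degree, and its solutions give a space of dimension at least $n$ for an unknown polynomial $P$. Then some solution of constant $Z$-degree has $P\ne0$.

For a large constant $d$, let $\Lambda=(d,\ dk+n,\ (\lfloor\alpha d\rfloor))$. Direct substitution gives $\chi(\Lambda)\ge dn/2$ and $\Lambda\cdot C_s\le2n$.

(1) Let $m_x$ be the multiplicities of $\Gamma$, and fix an integer $t$ of either sign. Add $tm_x$ to the multiplicities of $\Lambda$, and add $\lceil t\alpha\sum m_x\rceil$ to its weighted degree. This changes $\chi$ by $O(t^2n)$, with an implied constant independent of $d$. For large $d$ the new class therefore has a nonzero bounded section. At any $s$ where that section does not vanish,
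$$0\le2n+1+t\Big(\alpha\sum_{x\in\mathcal D}m_x-\sum_{x\in\mathcal A_s}m_x\Big).$$
For general $s$ this holds for all $t$, which proves (1).

(2) Let $\Lambda'=\Lambda+b\Phi$. Choose $d$, and then $b=O(n)$, so large that $\chi$ gives the exact dimension for each of the classes $\Lambda'$, $\Lambda'-\Gamma_1$, $\Lambda'-\Gamma_2$ and $\Lambda'-\Gamma_1-\Gamma_2$.

Consider the map $(H_1,H_2)\mapsto G_1H_1+G_2H_2$ into the sections of $\Lambda'$. Its kernel is isomorphic to the space of sections of $\Lambda'-\Gamma_1-\Gamma_2$. Its image thus has codimension $\Gamma_1\cdot\Gamma_2$, which is $O(n)$ and independent of $d$.

For large $d$ we obtain a nonzero bounded section $P$ of $\Lambda$ such that both $P$ and $X^bP$ lie in the image, with the $H_i$ polynomial in $Z$. Then $\gcd(G_1[s],G_2[s])$ divides $P[s]$, so it has degree at most $2n$ when $P(s)\ne0$. Applying this to $G_1^t,G_2^t$ gives the bound $2n/t$ for every constant $t$. $\square$

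#### Step 3: The poles of the equation

The vector field $Q_1\partial_X+Q_0\partial_Y$ defines a foliation on the family of surfaces. Let $\mathcal V$ denote a local generator of it that vanishes on no divisor. Let $u$ be a local coordinate on the $X$-line.

The local functions $\mathcal Vu$ define an effective divisor $\Delta$, and $\mathcal V$ is a vector field with values in $\Delta-2\Phi$. The divisor $\Delta$ is cut out by $Q_1$, viewed as a section of a bounded class. Indeed its multiplicities are $v_x(Q)-1$, which are $O(1)$ because $X-x$ does not divide $Q$.

**Claim 5.4.** *For general $s$, $\Delta\cdot C_s=o(n)$.*

*Proof.* Let $\Pi=\prod_{x\in\mathcal D}(X-x)$, and let $W(X,Z)$ interpolate the $w_x$ with $X$-degree below $n$. Take two general $F$-linear combinations $P_1,P_2$ of
$$\Pi,\quad X^k\Pi,\quad Y\Pi,\quad Y-W,\quad Y(Y-W).$$
These five polynomials are sections of $(2,n+k,(1))$. So $G_2=P_1\mathcal VP_2-P_2\mathcal VP_1$ is a bounded section of a bounded class.

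At the generic point of a component of $\Delta$ on $\mathcal S$, the field $\mathcal V$ is nonzero and tangent to the fibre. Some two of the five sections have nonzero Wronskian there:

- On $E_x$, use $\Pi$ and $Y-W$.
- On $X=\infty$, use $X^k\Pi$ and $Y\Pi$.
- On the other vertical curves and on $Y=\infty$, use $Y-W$ and $Y(Y-W)$.
- On the other horizontal curves, use $\Pi$ and $Y\Pi$.

Hence $G_2$ vanishes on no component of $\Delta$.

Since $C_s$ is an integral curve, $(\mathcal Vh)|_{C_s}=(\mathcal Vu)|_{C_s}\cdot\frac d{du}(h|_{C_s})$ for every local regular function $h$. Thus $Q_1[s]$ divides $G_2[s]$, and Claim 5.3(2) applies. $\square$

**Claim 5.5.** *$\Delta$ has a horizontal prime component $\mathcal B$, and $\mathcal B^2$ and $\Delta\cdot\mathcal B$ are both $o(n)$.*

*Proof.* Write $\Delta=\Delta_v+\Delta_h$, with $\Delta_v$ vertical and $\Delta_h=\sum n_i\mathcal B_i$ horizontal. The classes of $\Delta_v$ and the $\mathcal B_i$ are bounded, and they meet a general $C_s$ nonnegatively. By Claims 5.4 and 5.3(1), each has intersection $o(n)$ with $\bar C$.

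Every vertical curve has intersection at least $\min(\alpha,1-\alpha)$ with $\bar C$. So $\Delta_v$ is contained in $o(n)$ fibres, counted with multiplicity. On the other hand, $du$ vanishes at the node of each of the $n$ reducible fibres, so $\Delta$ passes through all these nodes. Hence $\Delta_h\ne0$.

Every class satisfies
$$\Gamma^2=2d\,\Gamma\cdot\bar C-d^2\bar C^2-\sum_x(m_x-\alpha d)^2.$$
It follows that $\mathcal B_i^2\le o(n)$ and $\Delta\cdot\Delta_h=\Delta_h^2+o(n)\le o(n)$.

Let $\beta_i$ be a local equation of $\mathcal B_i$. This curve has constant degree over the $X$-line, so it is generically transverse to the fibres. Along it, $\mathcal V$ is tangent to the fibres. Thus $\mathcal V\beta_i|_{\mathcal B_i}$ is a nonzero section of $\Delta-2\Phi+\mathcal B_i$. This is the tangency formula of [Bru15], and it gives $(\Delta+\mathcal B_i)\cdot\mathcal B_i\ge0$.

The sum of these nonnegative numbers, with weights $n_i$, is $\Delta\cdot\Delta_h+\sum n_i\mathcal B_i^2$. By the upper bounds above, each of the numbers is $o(n)$, and so is each $\mathcal B_i^2$. $\square$

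#### Step 4: A function with small values

**Claim 5.6.** *There is $a\in\mathbb K(Z,Y)\setminus\mathbb K(Z)$ such that $a(s)$ is small for general $s$.*

*Proof.* Let $\beta$ be a local equation of $\mathcal B$. Write $\mathcal Vu=\beta^{e-1}\gamma$ with $\gamma|_{\mathcal B}\neq0$, where $e\ge2$ is a constant. Put $\sigma=\mathcal V\beta$. By Claim 5.5, both $\sigma$ and $\gamma$ have $o(n)$ zeros on $\mathcal B$.

Set $\mathcal W=\mathcal V/\sigma$, so that $\mathcal W\beta=1$, and define
$$\tau=-\sum_{j=1}^{2e}\frac{(-\beta)^j}{j!}\,\mathcal W^j(X).$$
Informally, $X-\tau$ is the value of $X$ at which the solution through a given point reaches $\mathcal B$.

In the local ring at the generic point of $\mathcal B$, we have $\tau\in(\beta)$ and, by telescoping, $\mathcal W(X-\tau)\in(\beta^{2e})$. These two properties determine $\tau$ modulo $\beta^{2e+1}$. So this residue class does not depend on the local choices. Moreover $\tau=\beta^ev$ with
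$$v|_{\mathcal B}=\frac{\gamma}{e\sigma}\cdot\frac{dX}{du}.$$
Hence $1/\tau$ is well defined modulo $\beta$.

We bound its denominators. Near a point of $\mathcal B$, let $\theta=\sigma\gamma$, multiplied by $1/X$ if the point lies over $X=\infty$. The formulas above show that, modulo $\beta^{e+1}$, the element $1/v$ is a regular function divided by a constant power of $\theta$.

The norm of $\theta$ from $\mathcal B$ to the $X$-line has $o(n)$ zeros, and it lies in the ideal $(\theta,\beta)$. A constant power of this norm therefore clears the denominators modulo $\beta^{e+1}$. So there is a sum $\mathcal N$ of $o(n)$ fibres such that $1/\tau$ is a global section of
$$\mathcal O(e\mathcal B+\mathcal N)/\mathcal O(\mathcal N-\mathcal B).$$

The surface $\mathcal S$ is a blown-up ruled surface, and $\mathcal N$ is pulled back from an effective divisor on $\mathbb P^1$. Hence $H^1(\mathcal S,\mathcal O(\mathcal N))=0$. It follows that there is a function $a$, with poles bounded by $e\mathcal B+\mathcal N$, whose principal part along $\mathcal B$ is that of $1/\tau$.

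The restriction $(a-1/\tau)|_{\mathcal B}$ has poles bounded by $\mathcal N$. Subtracting its normalized trace from $a$, we may assume that its trace to the $X$-line is zero.

As a rational function of $Y$, the function $a$ is now determined by three conditions: it has no pole other than $\mathcal B$, its principal part is given, and the trace is zero. These conditions are defined over $\mathbb K(Z)$ and have a unique solution there, by partial fractions. Thus $a\in\mathbb K(Z,Y)$. It depends on $Y$ because it has a pole along $\mathcal B$. Finally, for general $s$,
$$\deg a(s)\le(e\mathcal B+\mathcal N)\cdot C_s=o(n).\qquad\square$$

#### Step 5: Differentiating with respect to $a$

For general $s$, put $j_s=1/a_Y(s)$. We view it as a rational section of $\mathcal O(k)$ on $\mathbb P^1$, so that its orders sum to $k$.

**Claim 5.7.** *There is a set $\Sigma_s\subset\mathbb P^1$ of $o(n)$ points with*
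$$-\sum_{x\in\Sigma_s}\mathrm{ord}_xj_s\ge(\alpha-\alpha^2)n-o(n).$$

*Proof.* The functions $Z,a,\partial a$ satisfy an irreducible relation $\Psi(Z,T,T_1)=0$ over $\mathbb K$, unique up to a scalar. Their values are small on a dense set of pairs. So the coefficients of $\Psi$ span the solution space of a linear system over $\mathbb K_0$, and we may take them in $\mathbb K_0$. Hence
$$\lambda=(\partial a)_Y/a_Y=-(\Psi_T/\Psi_{T_1})(Z,a,\partial a)$$
has small values at general pairs. The identity $(\partial a)_Y=\partial(a_Y)+\phi_Ya_Y$ gives
$$j_s'/j_s=\phi_Y(s)-\lambda(s).\tag{5.2}$$

Let $\Sigma_s$ consist of $\infty$, the poles of $\lambda(s)$, and the points over which $C_s$ meets $\Delta$. By Claim 5.4 it has $o(n)$ elements. Over any other point $x$, the field $\partial$ is regular at the point of $C_s$.

If such an $x$ is not in $\mathcal A_s$, then $\phi_Y(s)$ is regular at $x$. If $x\in\mathcal A_s$, use the chart $X=x+u$, $Y=w_x+ug$. There $\partial g=\psi$ is regular and $\phi=g+u\psi$, so $\phi_Y=1/u+\psi_g$.

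Taking residues in (5.2) gives $\mathrm{ord}_xj_s\equiv1_{\mathcal A_s}(x)\pmod p$ for all $x\notin\Sigma_s$. The degree of $j_s$ is $O(n)=o(p)$, so these congruences are equalities. The claim follows because all the orders sum to $k$. $\square$

Apply Lemma A.1 to the ring $F[X,Z,T]$, with $T=a$, and to the minimal polynomial of $Y$ over it. Let $\Theta(X,Z,T)$ be the product of the bad primes that involve $T$. This is a bounded polynomial. The derivation $\Theta\partial_T$ satisfies the hypothesis of the lemma, so $\Theta/(Ya_Y)$ is integral over $F[X,Z,T]$.

The minimal polynomial of this element has constant $T$-degree. Evaluating it at a general $s$ gives
$$-\mathrm{ord}_xj_s\le\mathrm{ord}_x\Theta(X,z,a(s))+O(1)\cdot\max(0,-\mathrm{ord}_xa(s)).\tag{5.3}$$
The other chart gives the same inequality at $x=\infty$, with $\Theta$ homogenized in $X$.

#### Step 6: The contradiction

Write $\Theta=\sum_{l=1}^rg_l(X)M_l(Z,T)$, where the $M_l$ are distinct monomials and $r$ is a constant. The $g_l$ are binary forms of degree $b=\deg_X\Theta=O(n)$. They have no common zero on $\mathbb P^1$, because $\Theta$ has no factor in $F[X]$.

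Let $J>r$ be a constant. By density, choose general pairs $s_1,\dots,s_J$ such that any $r$ of the vectors $(M_l(z_i,a(s_i)))_l$ are linearly independent. Clear the denominators of each vector to obtain binary forms $c_{il}$, all of one degree $o(n)$. Put
$$\Theta_i=\sum_lg_lc_{il}\ne0,\qquad\Sigma=\bigcup_i\Sigma_{s_i}.$$
Then $|\Sigma|=o(n)$. Claim 5.7 and (5.3) give
$$\sum_{i}\sum_{x\in\Sigma}\mathrm{ord}_x\Theta_i\ge J(\alpha-\alpha^2)n-o(n).$$
By Cramer's rule, the gcd of any $r$ of the $\Theta_i$ divides a nonzero minor of $(c_{il})$, so it has degree $o(n)$. Therefore
$$r\sum_{x\in\Sigma}\max_i\mathrm{ord}_x\Theta_i\ge J(\alpha-\alpha^2)n-o(n).\tag{5.4}$$

Let $\mathcal C_t$ be the $F$-span of the products of $t$ of the forms $c_{il}$. Its dimension is at most $(t+1)^{Jr}$. So for some constant $t$, we have $\dim\mathcal C_{t+1}\le2h$, where $h=\dim\mathcal C_t$.

The space $\sum_lg_l\,\mathcal C_{t+1}$ has dimension at most $2rh$ and consists of forms of degree $b+o(n)<p$. It contains each of the $h$-dimensional spaces $\Theta_i\mathcal C_t$. Lemma A.2 gives
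$$\sum_{x\in\Sigma}\max_i\mathrm{ord}_x\Theta_i\le2rb+o(n).$$
With (5.4), this yields $J(\alpha-\alpha^2)n\le2r^2b+o(n)$. Since $r$ and $b=O(n)$ do not depend on $J$, this is false for large $J$. Theorem 5.1 is proved. $\square$

## 6 Correlated Agreement in Generalized Settings

The conclusion of Theorem 1.2 persists when $\delta$ is decreased. So do the consequences derived below.

### 6.1 Proof of Corollary 1.3

Fix one of the pairs $(v_0,v_1)$, and let $\mathcal D'$ be the set on which $(u_0,u_1)=(v_0,v_1)$. At each $x\notin\mathcal D'$, the words $u_0+zu_1$ and $v_0+zv_1$ agree for at most one $z$. Excluding these values for all the pairs, together with $\mathcal E$, proves item 1. It also proves item 2 when $N_\varepsilon=M+Ln$.

Otherwise, some pair accounts for $t>1/\varepsilon$ values of $z$. Counting agreements gives $t(1-\delta)n\le t|\mathcal D'|+n$, so $|\mathcal D'|\ge(1-\delta-\varepsilon)n$. $\square$

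### 6.2 Proofs of Theorems 1.1 and 1.4

The reduction to lines follows [BCIKS20, Section 6.3].

Suppose some $u^*\in U$ is not $(\delta+\varepsilon)$-close to $V$. By Corollary 1.3, each line of $U$ through $u^*$ has at most $N_\varepsilon$ points that are $\delta$-close. These lines partition $U\setminus\{u^*\}$ into sets of size $q-1$. This proves Theorem 1.1.

For Theorem 1.4, the same argument at radius $\delta-\varepsilon$ shows that all of $U$ is $\delta$-close to $V$. Let $u^*\in U$ be farthest from $V$, at distance $\delta^*\le\delta$. Theorem 1.2, applied to the words $u^*$ and $0$, shows that $u^*$ has at most $L$ nearest codewords. Let $\mathcal D_i$ be their agreement sets with $u^*$.

Every line of $U$ through $u^*$ has $q>M+Ln$ points that are $\delta^*$-close. It therefore has correlated agreement $1-\delta^*$, necessarily on one of the sets $\mathcal D_i$. So $U$ is covered by the affine subspaces
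$$\{u\in U:u|_{\mathcal D_i}\in V|_{\mathcal D_i}\}.$$
There are fewer than $q$ of them, so one of them is all of $U$. $\square$

## References

- [ACFY24] G. Arnon, A. Chiesa, G. Fenzi, E. Yogev. WHIR: Reed–Solomon proximity testing with super-fast verification. 2024.
- [AGG26] O. Alrabiah, R. Goyal, V. Guruswami. Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607.
- [BCHKS25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. On proximity gaps for Reed–Solomon codes. 2025.
- [BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. FOCS 2020.
- [BCPZZ26] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.
- [BGKS20] E. Ben-Sasson, L. Goldberg, S. Kopparty, S. Saraf. DEEP-FRI: sampling outside the box improves soundness. ITCS 2020.
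- [Bru15] M. Brunella. *Birational Geometry of Foliations.* Springer, 2015.
- [CWYZ26] A. Chiesa, G. Weissenberg, E. Yogev, K. Z. Zheng. Affine combiners for Reed–Solomon proximity gaps. arXiv:2611.15128.
- [DEG00] J.-P. Demailly, J. El Goul. Hyperbolicity of generic surfaces of high degree in projective 3-space. *Amer. J. Math.* 122, 2000.
- [DKT26] Q. Dao, S. D. Kominers, J. Thaler. Reed–Solomon codes beyond Johnson. Preprint, 2026.
- [For75] G. D. Forney. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13, 1975.
- [GG25] R. Goyal, V. Guruswami. Optimal proximity gaps for subspace-design codes and (random) Reed–Solomon codes. ECCC TR25-166.
- [GS99] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory* 45, 1999.
- [Hab25] U. Haböck. A note on mutual correlated agreement for Reed–Solomon codes. ePrint 2025/2110.
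- [HKS26] P. Harsha, M. Kumar, R. Saptharishi. Reed–Solomon codes at capacity: algorithmic list-decoding and proximity gaps. arXiv:2610.08610.
- [Jer26] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.
- [McQ98] M. McQuillan. Diophantine approximations and foliations. *Publ. Math. IHÉS* 87, 1998.
- [Sei66] A. Seidenberg. Derivations and integral closure. *Pacific J. Math.* 16, 1966.
- [Ste86] N. Steinmetz. Eine Verallgemeinerung des zweiten Nevanlinnaschen Hauptsatzes. *J. reine angew. Math.* 368, 1986.
- [Ste89] Y. Stein. The total reducibility order of a polynomial in two variables. *Israel J. Math.* 68, 1989.

## A Derivations and Wronskians

Both lemmas are classical in substance. For the first, compare [Sei66].

**Lemma A.1.** *Let $R$ be a polynomial ring over $F$. Let $G\in R[Y]$ be irreducible, with $1\le\deg_YG<p$ and $G(0)\ne0$. Let $\tilde R$ be the integral closure of $R$ in $E=\mathrm{Frac}(R[Y]/G)$. Call a prime $\pi\in R$ bad if it divides $G(0)\,\mathrm{Res}_Y(G,G_Y)$. If $\xi$ is an $F$-derivation of $R$ with $\pi\mid\xi\pi$ for every bad $\pi$, then $\xi^iY\in Y\tilde R$ for all $i\ge0$.*

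*Proof.* It suffices to show that $\xi\tilde R\subseteq\tilde R$ and $\xi Y/Y\in\tilde R$. Since $\tilde R$ is normal, we may check this at each valuation of $E$ lying above a prime element $\pi$ of $R$.

Let $\mathcal O$ be the strict henselization of $R_{(\pi)}$, to which $\xi$ extends. The degree of $E$ is below $p$, so the valuation is tamely ramified, of some index $e$. It is therefore induced by an embedding of $E$ in the fraction field of the valuation ring $\mathcal O[t]$, where $t^e=\pi$.

If $\pi$ is not bad, then $e=1$ and $Y$ is a unit, so both assertions hold. If $\pi$ is bad, then $\xi t/t=\xi\pi/(e\pi)\in\mathcal O$. So $\xi$ preserves $\mathcal O[t]$. Also $\xi Y/Y\in\mathcal O[t]$, because $Y$ is a unit times a power of $t$. $\square$

**Lemma A.2.** *Let $\mathcal U$ be an $r$-dimensional space of binary forms over $F$ of degree $\ell<p$, and let $\Sigma\subset\mathbb P^1$ be finite. Suppose that for each $x\in\Sigma$, some $h$-dimensional subspace of $\mathcal U$ vanishes to order at least $o_x$ at $x$. Then*
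$$h\sum_{x\in\Sigma}o_x\le r\ell+r^2|\Sigma|.$$

*Proof.* Choose an affine coordinate for which $\infty\notin\Sigma$, and a basis of $\mathcal U$ with distinct degrees. These degrees are distinct modulo $p$, so the Wronskian of the basis is nonzero. Its degree is at most $r\ell$. Computing it in a basis adapted to the subspace at $x$ shows that it vanishes there to order at least $ho_x-r^2$. $\square$
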